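# Answer Set Solving with Bounded Treewidth by Vertex Elimination

Claude

*Autonomous unpublished manuscript*

**Abstract.** Small treewidth makes many hard problems tractable. Fichte, Hecher, Morak and Woltran showed this for ground answer set programs with disjunctive, choice, weight and optimization rules. If the incidence treewidth and the bounds of the weight rules are bounded, an answer set can be found in linear time, and the optimal answer sets can be counted in polynomial time. We give a short, self-contained proof of these results, with a smaller exponent. Each rule is read as a threshold test, and each occurrence of an atom contributes a table with two entries. The tables are combined by ordinary vertex elimination, which is correct by a single identity. Run in a different order, the same algorithm gives the known double-exponential dependence on the primal treewidth, in time linear in the program size.

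## 1 Introduction

A parameterized algorithm confines the combinatorial explosion of a hard problem to one parameter of the input. Treewidth is among the most useful parameters. Algorithms that exploit it usually fill tables along a tree decomposition, and their correctness proofs check an invariant at every type of node. For problems beyond NP the table entries are nested sets, and these checks become long.

Answer set programming (ASP) is a typical case. Jakl et al. [10] treated disjunctive programs, and Pichler et al. [13] studied weight and cardinality constraints without disjunction. Fichte et al. [8] covered disjunctive, choice, weight and optimization rules together. Let $k$ be the treewidth of the incidence graph $I(\Pi)$ of a ground program $\Pi$, and let $\ell$ be the maximum of $3$ and the bounds of its weight rules. Their main result [8, Theorems 3 and 4] solves $\Pi$ in time

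$$O\big(2^{2^{k+2}\ell^{k+1}}\cdot\|I(\Pi)\|\big). \tag{1}$$

They extend it to counting optimal answer sets and give a separate algorithm for the primal graph. The proof distinguishes six types of nodes, keeps candidate models apart from their counterexamples, and rewrites the rules at each node. Soundness and completeness are then argued through two layers of partial solutions.

A later version [9] merges the two algorithms, but it adds cliques to the graph and does not present weight rules. There are also general tools: automatic subset minimization by Bliem et al. [2], reductions to quantified Boolean formulas by Lampis et al. [11], and quantifier elimination in circuits by Capelli and Mengel [5]. To use them here, one must still supply a table algorithm or a small-width encoding for the rules. The treewidth bounds of [5, 11] also have an unspecified constant in the top exponent, so they do not give (1) as stated.

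In this paper, we prove (1) directly and lower its exponent to $2.5(\ell+2)^{k+1}$. We also recover the counting bound and, with the cost of processing the rules made explicit, the primal bound. We do so with a different algorithm rather than by verifying those of [8]. Three choices keep the proof short.

1. Every rule is one threshold test, so rule types play no role in correctness after Lemma 1.
2. A candidate model is handled as one of its own subsets, so modelhood and minimality are one check.
3. The whole program is encoded on the edges of $I(\Pi)$ before the computation starts. The algorithm only rearranges an expression, and needs neither node types nor partial solutions.

Our contribution is this arrangement; the ingredients are known. The elimination scheme is that of Bertelè and Brioschi [1] and Dechter [7]. Using sets of relations for a second quantifier is the power set idea found in Chen [6] and in [5]. Our three statuses of an atom are the truth values of here-and-there logic, which Pearce [12] linked to answer sets. Partial sums for weight rules appear in [8, 13]. The counter for choice heads and the absorbing value for satisfied rules are adapted from [8].

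## 2 Formal Background

### 2.1 Answer Set Programming (ASP)

We use the syntax and semantics of [8]. A *program* $\Pi$ is a finite set of rules. A rule $r$ has pairwise disjoint sets of atoms $H_r$, $B_r^+$ and $B_r^-$, called its head, positive body and negative body. Their union is $\mathrm{at}(r)$, and $\mathrm{at}(\Pi)$ is the set of all atoms of $\Pi$. For each kind of rule, we state when a set $M\subseteq\mathrm{at}(\Pi)$ violates it, and we define its *reduct* $r^M$.

- A *disjunctive rule* is violated if $H_r\cap M=\emptyset$, $B_r^+\subseteq M$ and $B_r^-\cap M=\emptyset$. Its reduct is the disjunctive rule $H_r\leftarrow B_r^+$ if $B_r^-\cap M=\emptyset$, and is empty otherwise.
- A *choice rule* is never violated. Its reduct consists of the rules $a\leftarrow B_r^+$ for $a\in H_r\cap M$ if $B_r^-\cap M=\emptyset$, and is empty otherwise.
- A *weight rule* has a bound $\mathrm{bnd}(r)\in\mathbb N_0$ and a weight $\mathrm{wght}(r,a)\in\mathbb N_0$ for each body atom. We extend weights additively to sets. The rule is violated if $H_r\cap M=\emptyset$ and $\mathrm{wght}(r,B_r^+\cap M)+\mathrm{wght}(r,B_r^-\setminus M)\ge\mathrm{bnd}(r)$. Its reduct drops the negative body and lowers the bound by $\mathrm{wght}(r,B_r^-\setminus M)$.
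- An *optimization rule* consists of one body literal and a cost $\mathrm{cst}(r)\in\mathbb N_0$. It is never violated, and its reduct is empty.

We write $M\models\Pi$ if $M$ violates no rule of $\Pi$, and $\Pi^M$ for the union of all reducts. The set $M$ is an *answer set* if $M\models\Pi$ and no $C\subsetneq M$ has $C\models\Pi^M$. Its *cost* is the total cost of the optimization rules whose literal is true in $M$. An answer set of least cost is *optimal*.

A rule without atoms is either redundant or violated by every set. We therefore assume that every rule has an atom, and that $\Pi\neq\emptyset$. We put

$$\|\Pi\|:=\sum_{r\in\Pi}|\mathrm{at}(r)|,\qquad \ell:=\max\big(\{3\}\cup\{\mathrm{bnd}(r)\mid r\in\Pi\text{ is a weight rule}\}\big).$$

Running times refer to a random access machine that handles identifiers, weights and bounds in unit time. Arithmetic on costs and counts is discussed in Section 3.3. All hidden constants are absolute.

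**Example 1.** Let $\Pi$ consist of the disjunctive, choice and weight rules

$$r_1:\ a\vee b\leftarrow,\qquad r_2:\ \{c\}\leftarrow a,\qquad r_3:\ b\leftarrow 2\le\{a=1,\,c=1\}.$$

Its answer sets are $\{a\}$ and $\{b\}$.

### 2.2 Treewidth and Elimination Orders

Given an order of the vertices of a graph $G$, remove them one at a time, each time first turning the remaining neighbors into a clique. The *width* of the order is the largest number of neighbors that a vertex has when it is removed.

We use two standard facts. The least width of an order is the treewidth $\mathrm{tw}(G)$ [4]. For a graph with $n$ vertices and treewidth $k$, a tree decomposition of width $k$, and from it an order of width $k$, can be computed in time $2^{O(k^3)}n$ [3, 4].

### 2.3 Graph Representations of Programs

The *incidence graph* $I(\Pi)=(V,E)$ has vertex set $V=\mathrm{at}(\Pi)\cup\Pi$ and an edge $ar$ whenever $a\in\mathrm{at}(r)$. Thus $|E|=\|\Pi\|$, and its size $\|I(\Pi)\|:=|V|+|E|$ is at most $3\|\Pi\|$.

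The *primal graph* $P(\Pi)$ has vertex set $\mathrm{at}(\Pi)$, and two atoms are adjacent if they share a rule. Removing all rules from $I(\Pi)$ in the sense of Section 2.2 leaves exactly $P(\Pi)$.

## 3 ASP via Vertex Elimination

We describe one algorithm and prove it correct for every order of $V$. Sections 3.1 and 3.2 choose the order, and Section 3.3 adds costs and counts.

**Rules as thresholds.** Let $C\subseteq M\subseteq\mathrm{at}(\Pi)$. The *status* of an atom is $\mathsf{in}$ if it lies in $C$, $\mathsf{gap}$ if it lies in $M\setminus C$, and $\mathsf{out}$ otherwise. Each rule $r$ gets a *threshold* $\theta_r\le\ell$. Each atom $a\in\mathrm{at}(r)$ puts a *load* on $r$ that depends on its status as follows. In all cases not listed, the load is $0$.

| Kind of $r$ | $\theta_r$ | $a\in H_r$ | $a\in B_r^+$ | $a\in B_r^-$ |
|---|---|---|---|---|
| disjunctive | $0$ | $-\infty$ if $\mathsf{in}$ | $-\infty$ unless $\mathsf{in}$ | $-\infty$ unless $\mathsf{out}$ |
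| choice | $1$ | $1$ if $\mathsf{gap}$ | $-\infty$ unless $\mathsf{in}$ | $-\infty$ unless $\mathsf{out}$ |
| weight | $\mathrm{bnd}(r)$ | $-\infty$ if $\mathsf{in}$ | $\mathrm{wght}(r,a)$ if $\mathsf{in}$ | $\mathrm{wght}(r,a)$ if $\mathsf{out}$ |
| optimization | $1$ | | $0$ | $0$ |

**Lemma 1.** *Let $M\subseteq\mathrm{at}(\Pi)$.*

*(a) For $C\subseteq M$ and $r\in\Pi$, we have $C\models r^M$ if and only if the loads on $r$ sum to less than $\theta_r$.*

*(b) $M$ is an answer set if and only if $\{C\subseteq M\mid C\models\Pi^M\}=\{M\}$.*

*Proof.* By the definition of the reduct, $C\not\models r^M$ holds in exactly the following cases:

- $r$ is disjunctive, $H_r\cap C=\emptyset$, $B_r^+\subseteq C$ and $B_r^-\cap M=\emptyset$;
- $r$ is a choice rule, $H_r\cap(M\setminus C)\neq\emptyset$, $B_r^+\subseteq C$ and $B_r^-\cap M=\emptyset$;
- $r$ is a weight rule, $H_r\cap C=\emptyset$ and $\mathrm{wght}(r,B_r^+\cap C)+\mathrm{wght}(r,B_r^-\setminus M)\ge\mathrm{bnd}(r)$.

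Each case says that no load is $-\infty$ and that the loads reach $\theta_r$. The loads on an optimization rule never do. This proves (a).

For $C=M$, the cases say exactly that $M$ violates $r$. Hence $M\models\Pi^M$ is equivalent to $M\models\Pi$, which gives (b). ∎

**Relations.** We record statuses and loads in rows, together with one bit that remembers whether $C\neq M$.

**Definition 1.** A *row* over $S\subseteq V$ gives each atom in $S$ a status and each rule in $S$ a load from $\{-\infty,0,1,\dots,\ell\}$. It also carries a *flag* in $\{0,1\}$. A *relation* with *scope* $S$ is a set of rows over $S$. We use two operations.

- *Join.* Rows over $S$ and $S'$ are *compatible* if they agree on the atoms in $S\cap S'$. They then combine into a row over $S\cup S'$: the loads $x,y$ on a common rule become $\min(x+y,\ell)$, the flag is the larger of the two flags, and all other entries are copied. The relation $R\bowtie R'$ consists of all combinations of a row of $R$ with a compatible row of $R'$.
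- *Elimination.* For $v$ in the scope of $R$, the relation $\exists_vR$ is obtained in two steps. If $v$ is a rule, discard the rows whose load on $v$ is at least $\theta_v$. Then delete the entry for $v$ from every remaining row.

However several loads are bracketed, they combine to the minimum of $\ell$ and their sum. So $\bowtie$ is associative and commutative. Moreover, if $v$ is in the scope of $R$ but not in that of $R'$, then

$$\exists_v(R\bowtie R')=(\exists_vR)\bowtie R'. \tag{2}$$

Indeed, a combined row copies its entry for $v$ from the row of $R$, and this entry affects neither compatibility nor the rest of the combination.

We write $\exists_V$ for the elimination of all vertices. Applied to a relation with scope $V$, it returns the set of flags of those rows in which every rule is below its threshold.

For each edge $e=ar$ we define two relations with scope $\{a,r\}$:

- $R_e^0$ stands for $a\notin M$ and has one row, with status $\mathsf{out}$.
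- $R_e^1$ stands for $a\in M$ and has two rows, with statuses $\mathsf{in}$ and $\mathsf{gap}$.

In each row, $r$ has the load that $a$ puts on it, capped at $\ell$. The flag is $1$ exactly if the status is $\mathsf{gap}$.

**Example 2.** In Example 1, the relation $R^1_{ar_2}\bowtie R^1_{cr_2}$ has the following rows, written as $(a,c,r_2;\text{flag})$:

$$(\mathsf{in},\mathsf{in},0;0),\quad(\mathsf{in},\mathsf{gap},1;1),\quad(\mathsf{gap},\mathsf{in},-\infty;1),\quad(\mathsf{gap},\mathsf{gap},-\infty;1).$$

Eliminating $r_2$ discards the second row, which is the one that violates the reduct $c\leftarrow a$.

A *selection* is a map $\sigma:E\to\{0,1\}$. Let $R^\sigma$ be the join of the relations $R_e^{\sigma(e)}$ over all $e\in E$. A set $M\subseteq\mathrm{at}(\Pi)$ defines the selection $\sigma_M$ with $\sigma_M(ar)=1$ exactly if $a\in M$. Distinct sets define distinct selections, since every atom lies on an edge.

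**Lemma 2.** *A selection $\sigma$ satisfies $\exists_VR^\sigma=\{0\}$ if and only if $\sigma=\sigma_M$ for an answer set $M$.*

*Proof.* If $\sigma$ differs on two edges at the same atom, the two selected relations have no compatible rows. Then $\exists_VR^\sigma=\emptyset$.

Otherwise $\sigma=\sigma_M$ for some $M$. Picking pairwise compatible rows, one from each selected relation, means choosing $\mathsf{in}$ or $\mathsf{gap}$ for each atom of $M$, that is, choosing a set $C\subseteq M$. The combined row has flag $0$ exactly if $C=M$, and it gives each rule its total load, capped at $\ell$. Since $\theta_r\le\ell$, capping does not change any comparison with a threshold. By Lemma 1(a), the row therefore survives $\exists_V$ exactly if $C\models\Pi^M$.

Thus $\exists_VR^\sigma=\{0\}$ says that $M$ satisfies $\Pi^M$ and no proper subset of $M$ does. Now apply Lemma 1(b). ∎

**Example 3.** In Example 1, the answer set $\{a\}$ yields $\{0\}$. The non-minimal model $\{a,b\}$ yields $\{0,1\}$. The set $\{a,c\}$, which violates $r_3$, yields $\emptyset$.

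**Tables.** It remains to try all selections at once. A *table* is a set of relations with a common scope. We apply both operations entry by entry:

$$\tau\bowtie\tau':=\{R\bowtie R'\mid R\in\tau,\ R'\in\tau'\},\qquad \exists_v\tau:=\{\exists_vR\mid R\in\tau\}.$$

Associativity, commutativity and (2) then hold for tables too. The *edge table* of $e$ is $\tau_e:=\{R_e^0,R_e^1\}$.

> **Algorithm 1: ELIM.**
>
> **In:** A program $\Pi$ and an order of $V$. **Out:** A table with empty scope.
>
> 1. Let Pool be a list of all edge tables.
> 2. For each $v\in V$ in the given order, perform one *round*. Remove from Pool the tables $\tau_1,\dots,\tau_p$ whose scope contains $v$, numbered in list order. Append $\exists_v(\tau_1\bowtie\dots\bowtie\tau_p)$, joining from left to right.
> 3. Return the join of the tables in Pool, again from left to right.

In each round $p\ge1$, because $v$ lies on an edge and has not yet been eliminated.

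**Theorem 1.** *For every order of $V$, the output of ELIM contains $\{0\}$ if and only if $\Pi$ has an answer set. In that case, an answer set can be recovered in additional time $O(\|\Pi\|)$.*

*Proof.* Let $\tau$ be the join of all tables in Pool. Initially, $\tau$ consists of the relations $R^\sigma$ for all selections $\sigma$. By (2), the round of $v$ replaces $\tau$ by $\exists_v\tau$. So the output consists of the relations $\exists_VR^\sigma$, and Lemma 2 gives the first claim.

For the second claim, let every computed relation point to one relation, or one pair of relations, that produced it. Following the pointers from $\{0\}$ picks one entry of each edge table. This is a selection $\sigma$ with $\exists_VR^\sigma=\{0\}$, so it describes an answer set. ∎

The order matters only for the size of the tables.

**Observation 1.** *Suppose that $v$ has at most $k$ neighbors when it is removed from $I(\Pi)$ in the given order. Then all scopes in the round of $v$ have at most $k+1$ vertices, and the scope of the appended table has at most $k$.*

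*Proof.* We show that every scope in Pool is a clique of the current graph. Initially the scopes are edges. A clique that contains $v$ consists of $v$ and some of its neighbors. So the appended scope consists of neighbors of $v$, and these become a clique when $v$ is removed. ∎

### 3.1 Using Orders of Primal Graphs

In the *primal order*, all rules come first, followed by the atoms in an order of least width for $P(\Pi)$. Once the rules are gone, rows contain no loads, so the running time does not depend on $\ell$.

**Theorem 2.** *Let $\Pi$ be a program and $k=\mathrm{tw}(P(\Pi))$. Computing the primal order and running ELIM takes time*

$$O\big(2^{2^{k+2}}\cdot|\mathrm{at}(\Pi)|+2^{O(k)}\cdot\|\Pi\|\big),$$

*and in particular time $O(2^{2^{k+2}}\cdot\|\Pi\|)$.*

*Proof.* See Appendix A.1. ∎

The bound in [8, Theorem 2] is written as $O(2^{2^{k+2}}\cdot\|P(\Pi)\|)$, with no term for reading and evaluating the rules. Some such term is necessary, because arbitrarily many weight rules can share the same atoms.

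The first term absorbs the second whenever $|\Pi|\le2^{O(k)}|\mathrm{at}(\Pi)|$. This always holds for programs of disjunctive and choice rules. Each set $\mathrm{at}(r)$ lies within one atom and its at most $k$ neighbors at removal, so there are at most $2\cdot4^{k+1}|\mathrm{at}(\Pi)|$ such rules.

### 3.2 Using Orders of Incidence Graphs

Long rules force a large primal treewidth. For such programs we use an order of least width for $I(\Pi)$ itself, which we call the *incidence order*.

**Theorem 3.** *Let $\Pi$ be a program and $k=\mathrm{tw}(I(\Pi))$. Computing the incidence order and running ELIM takes time*

$$O\big(2^{2.5(\ell+2)^{k+1}}\cdot\|I(\Pi)\|\big).$$

*Proof.* See Appendix A.2. ∎

Theorems 1 and 3 imply (1). Indeed, $k\ge1$ because $I(\Pi)$ has an edge, and $2\ell\ge\frac65(\ell+2)$ because $\ell\ge3$. Hence

$$2^{k+2}\ell^{k+1}=2(2\ell)^{k+1}\ \ge\ 2\big(\tfrac65\big)^2(\ell+2)^{k+1}=2.88\,(\ell+2)^{k+1}.$$

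### 3.3 Extensions for Optimization and Counting

For an edge $e=ar$ and $i\in\{0,1\}$, let $\gamma_e^i:=\mathrm{cst}(r)$ if $r$ is an optimization rule whose literal is true when $a$ has truth value $i$. Otherwise let $\gamma_e^i:=0$. An optimization rule lies on exactly one edge, so the cost of $M$ is $\sum_e\gamma_e^{\sigma_M(e)}$.

A table is now a *multiset* of pairs $(R,\gamma)$, and $\tau_e$ consists of $(R_e^0,\gamma_e^0)$ and $(R_e^1,\gamma_e^1)$. Joins add costs, and eliminations keep them. After each operation we *prune*: for each relation we keep only its cheapest pairs, stored once with their multiplicity. Joining two pairs multiplies their multiplicities, and merging equal pairs adds them.

**Corollary 1.** *If $\Pi$ has an answer set, the extended algorithm outputs the pair $(\{0\},\gamma)$, where $\gamma$ is the optimal cost. Its multiplicity is the number of optimal answer sets. Otherwise $\{0\}$ does not occur in the output.*

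*With unit-cost arithmetic, the bounds of Theorems 2 and 3 still hold. If arithmetic on costs and multiplicities is charged per bit, the time for the incidence order is*

$$O\Big(2^{2.5(\ell+2)^{k+1}}\cdot\big(\|I(\Pi)\|^2+\|I(\Pi)\|\log(m+2)\big)\Big),$$

*where $k=\mathrm{tw}(I(\Pi))$ and $m$ is the total cost of all optimization rules.*

*Proof.* First omit pruning. Associativity, commutativity and (2) hold entry by entry, and hence for multisets. As in Theorem 1, the output has one pair $(\exists_VR^\sigma,\sum_e\gamma_e^{\sigma(e)})$ for each selection $\sigma$. By Lemma 2, the pair $(\{0\},\gamma)$ occurs once for each answer set of cost $\gamma$.

Now suppose that the derivation of an output pair uses a pruned pair. Substituting the cheaper pair with the same relation gives the same output relation at a lower cost. So pruning loses none of the cheapest output pairs for any relation. The time bounds are proved in Appendix A.3. ∎

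The last bound is within the bound $O(\log(m)\cdot2^{2^{k+2}\ell^{k+1}}\|I(\Pi)\|^2)$ of [8, Corollary 1], where we read $\log(m)$ as at least $1$.

## 4 Conclusion

We derived the treewidth bounds of Fichte et al. [8] for solving and counting from one elimination algorithm. Lemmas 1 and 2 contain all that is needed about answer sets, and identity (2) justifies every round. The primal and incidence bounds differ only in the order of elimination and in how the relations are counted. Our results concern worst-case time; we have not compared the algorithms experimentally.

## A Omitted Proofs

ELIM performs $|E|-1$ joins and $|V|$ eliminations. We file each table under the earliest vertex of its scope, so a round finds its tables without searching.

Each operation is carried out naively, and duplicates are removed by sorting. Suppose that the relations involved have at most $\rho$ rows and at most $\rho$ vertices in scope, and that the operands have $N,N'\le2^{2\rho}$ entries. Then a join takes time $NN'\rho^{O(1)}$, and an elimination takes time $N\rho^{O(1)}$.

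### A.1 Proof of Theorem 2 (Runtime for the Primal Order)

Each set $\mathrm{at}(r)$ is a clique of $P(\Pi)$ and so has at most $k+1$ atoms. Building $P(\Pi)$ and computing the order therefore takes time $O((k+1)\|\Pi\|)+2^{O(k^3)}|\mathrm{at}(\Pi)|$, which is within the bound.

In the round of a rule $r$, all scopes lie in $\mathrm{at}(r)\cup\{r\}$. After these rounds the current graph is $P(\Pi)$, so Observation 1 applies to the round of every atom. We take $\rho=2^{k+1}+1$.

Call a table *small* if no atom was eliminated in computing it. Each of its nonempty relations is determined by a truth assignment to the atoms in scope, and each row by its statuses. So a small table has at most $\rho$ relations, each with at most $\rho$ rows. The operations whose operands are all small thus take total time $2^{O(k)}\|\Pi\|$.

In Pool, the small tables precede the others. Hence in every remaining join, the right operand is a table appended in the round of an atom. Each such table is used once, so at most $|\mathrm{at}(\Pi)|$ joins and $|\mathrm{at}(\Pi)|$ eliminations remain. Their scopes contain only atoms.

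Two properties hold for the relations $R_e^i$ and are preserved by both operations:

- all rows of a relation give the status $\mathsf{out}$ to the same atoms;
- every row that contains $\mathsf{gap}$ has flag $1$.

For a scope of $j$ atoms, there are $2^j$ choices of the $\mathsf{out}$ atoms. Each choice allows at most $2^j+1$ rows, since only the status pattern without $\mathsf{gap}$ admits both flags. So such a table has at most $2^j\cdot2^{2^j+1}$ relations.

By Observation 1, the left operand of a remaining join has $j\le k+1$, and the right operand has $j\le k$. Each remaining operation therefore takes time

$$2^{2^{k+1}+2^k+O(k)}=2^{3\cdot2^k+O(k)}=O\big(2^{2^{k+2}}\big).\qquad∎$$

### A.2 Proof of Theorem 3 (Runtime for the Incidence Order)

Let $q:=\ell+2\ge5$. An atom has $3\le q$ statuses and a rule has $q$ possible loads. So there are at most $2q^j$ rows over a scope of $j$ vertices, and at most $2^{2q^j}$ relations.

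By Observation 1, every scope has at most $k+1$ vertices, and we may take $\rho=2q^{k+1}$. The right operand of a join is either an edge table, with two entries, or has a scope of at most $k$ vertices. Since $2q^k\le0.4\,q^{k+1}$, each operation takes time

$$2^{2q^{k+1}+2q^k}\rho^{O(1)}\le2^{2.4q^{k+1}}\rho^{O(1)}=O\big(2^{2.5q^{k+1}}\big).$$

There are fewer than $\|I(\Pi)\|$ operations. The time $2^{O(k^3)}|V|$ for computing the order is also within the bound. ∎

### A.3 Proof of Corollary 1 (Runtime for Counting)

A pruned table stores one cost and one multiplicity per relation. So with unit-cost arithmetic, the two analyses above apply unchanged.

For the bit cost, let $T:=2^{2.5(\ell+2)^{k+1}}$. With the incidence order, each join or elimination uses $O(T)$ arithmetic operations. Costs never exceed $m$, so they contribute $O(T\,|E|\log(m+2))$ in total.

In a table computed from $f$ edge tables, multiplicities are at most $2^f$. Consider a join of tables computed from $f$ and $f'$ edge tables. Each multiplication or addition of multiplicities takes $O(ff')$ bit operations by the school method. Any two edge tables are brought together by exactly one join, so the products $ff'$ sum to $\binom{|E|}{2}$ over all joins. The joins thus contribute $O(T\,|E|^2)$.

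Finally, the $|V|\le2|E|$ eliminations only add multiplicities of $O(|E|)$ bits, and so they also contribute $O(T\,|E|^2)$. ∎
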